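# When Can You Trust the Normal Approximation under Clustered Sampling and Assignment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abadie, Athey, Imbens, and Wooldridge (2023) prove that the least squares estimator of an average treatment effect is asymptotically normal under clustered sampling and assignment. They require many clusters of comparable size and substantial variation between them. We replace these requirements with two explicit conditions. Provided the treated and control sample sizes concentrate, the conditions are sufficient. Outside one boundary case, they are also necessary for the conclusion to hold for all assignment distributions with a given mean and variance. One is a Lindeberg condition. The other controls a quadratic term that can drive coverage to zero even with many equal clusters and the correct variance formula. We also give a variance estimator that is valid under both strong and weak clustering, and whose bias does not grow with cluster size. By contrast, intervals from the two-stage cluster bootstrap can have limiting coverage zero.

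## 1. Introduction

Suppose you have regressed earnings on a college indicator in a large sample covering every state, and you have decided how to cluster. You will then multiply the standard error by 1.96. Is that step justified?

Abadie, Athey, Imbens, and Wooldridge (2023), henceforth AAIW, study this regression in a framework where all uncertainty comes from sampling and treatment assignment. In their Census illustration the robust standard error is 0.0012, the cluster standard error is 0.0269, and their own proposals give about 0.0035. Those proposals rest on a central limit theorem that covers two situations. Either the design has no clustering, or there are many similarly sized clusters and the variance is inflated by a factor of the order of the sample size per cluster. The theorem does not cover the range in between, or very unequal clusters. AAIW also leave open the formal properties of their two variance estimators, the causal cluster variance (CCV) and the two-stage cluster bootstrap (TSCB).

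Other work gives further sufficient conditions. Hansen and Lee (2019) treat general clustered samples. Xu and Yap (2024) extend AAIW to M-estimators, unequal clusters, and two-way clustering, but still require the variance to be as large in order as the cluster sizes permit. Su and Ding (2021) and Fang and Ridder (2025) allow moderate imbalance and unbounded outcomes when whole clusters are assigned by complete randomization. These results do not say when AAIW's conclusion fails.

This article has three main results.

1. We bound the error of the normal approximation in finite samples. The bound places no restriction on the number of clusters, their sizes, the sampling rates, or the strength of clustering. It contains AAIW's theorem and adds a rate.
2. We prove a converse, which identifies the weakest hypotheses for a theorem of AAIW's form. A Lindeberg condition is not enough, because the estimator contains a product of two cluster-level averages. Products of normal variables are familiar under two-way clustering (Menzel, 2021), and second-order remainders have been studied in other settings (Li and Wu, 2026). Here such a term appears in a difference in means with one-way clustering.
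3. We make the normal approximation feasible without knowledge of the assignment distribution. The new variance estimator is asymptotically conservative. It is exact whenever clustering inflates the variance without bound.

Proofs are in the appendix.

## 2. The Setting

### 2.1. Populations

We use AAIW's sequence of finite populations, indexed by $k$. Every object may depend on $k$, which we suppress, and limits are taken as $k\to\infty$.

There are $n$ units in $M$ clusters of sizes $n_m\ge1$. We write $i\in m$ if unit $i$ belongs to cluster $m$. The potential outcomes $y_i(1),y_i(0)$ are fixed, with population means $\bar y(1),\bar y(0)$. The target is $\tau=\bar y(1)-\bar y(0)$.

### 2.2. Sampling and Assignment

Clusters enter the sample independently with probability $q>0$, and $Q_m$ indicates inclusion. Units of included clusters enter independently with probability $p>0$, and $R_i$ indicates inclusion.

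Independently of sampling, the clusters draw i.i.d. probabilities $A_m$ from a distribution $G$ on $[0,1]$ with mean $\mu$ and variance $\sigma^2$. Given these draws, treatments $W_i$ are independent, and Bernoulli$(A_m)$ for $i\in m$. We observe $W_i$, $Y_i=y_i(W_i)$, and the cluster of each sampled unit.

Let $\nu=\mu(1-\mu)$, so that $\sigma^2\le\nu$. The sample size is $N$, with mean $\bar N=npq$, and $\bar W$ is the treated fraction of the sample. Cluster $m$ supplies $N_m$ observations, of which $N_{m,w}$ are in arm $w$.

## 3. The Distribution of the Least Squares Estimator

The least squares estimator $\hat\tau$ is the treated mean minus the control mean, with an empty mean set to zero. Put $u_i(w)=y_i(w)-\bar y(w)$ and
$$
d_i=u_i(1)-u_i(0),\qquad s_i=\frac{u_i(1)}{\mu}+\frac{u_i(0)}{1-\mu},\qquad D_m=\sum_{i\in m}d_i,\qquad S_m=\sum_{i\in m}s_i .
$$
Note that $\sum_mD_m=\sum_mS_m=0$. AAIW's variance can be rearranged as a sum of nonnegative terms:
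$$
v=\frac1n\sum_i\big\{(1-p)d_i^2+(\nu-p\sigma^2)s_i^2\big\}+\frac pn\sum_m\big\{(1-q)D_m^2+\sigma^2S_m^2\big\}. \tag{1}
$$
We study $T=\sqrt{N/v}\,(\hat\tau-\tau)$ under the following assumption, which is maintained throughout.

**Assumption 1.** For a fixed $\eta\in(0,1/2]$, we have $|y_i(w)|\le1/\eta$, $\eta\le\mu\le1-\eta$, and $v\ge\eta$.

AAIW's hypotheses imply Assumption 1 for large $k$. They prove $T\Rightarrow N(0,1)$ in two cases. In the first, $q=1$, $\sigma=0$, and $np\to\infty$. In the second, their hypotheses imply
$$
Mq\to\infty,\qquad \liminf p\min_mn_m>0,\qquad \limsup\frac{\max_mn_m}{\min_mn_m}<\infty,\qquad \liminf\frac{v}{p\min_mn_m}>0. \tag{2}
$$

### 3.1. A Finite-Sample Bound

Three quantities govern the approximation. With $H=\sum_m(n_m/n)^2$, the first is
$$
h=\frac1{\bar N}+(1-q+\sigma^2)\frac Hq .
$$
Given $\bar N\to\infty$, the condition $h\to0$ says that the size of each arm, divided by its expectation, tends to one in mean square. It does not require $M\to\infty$.

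For the second, let $g(x)=|x|^3/(1+|x|)$, $\tilde D_m=pD_m/\sqrt{\bar Nv}$, and $\tilde S_m=pS_m/\sqrt{\bar Nv}$. Define
$$
\Lambda(G)=q\sum_m\Big\{(1-q)g(\tilde D_m)+E\,g\big((A_m-\mu)\tilde S_m\big)\Big\},\qquad
\Lambda=q\sum_m\Big\{(1-q)g(\tilde D_m)+\sigma^2g(\tilde S_m)\Big\}.
$$
These measure how much of the variance is due to cluster-level events that individually move $T$ appreciably. Since $g(cx)\le c^2g(x)$ for $|c|\le1$ and $g(x)\le|x|^3$, equation (1) gives
$$
\Lambda(G)\le\Lambda\le\max_m\max(|\tilde D_m|,|\tilde S_m|). \tag{3}
$$

The third is
$$
\kappa=\sigma^2\Big(\frac Hq\cdot\frac{p\sum_mD_m^2}{nv}\Big)^{1/2}.
$$
It measures the interaction between chance imbalance in the overall treated fraction and chance correlation between $A_m$ and the cluster treatment effects.

**Theorem 1.** *Let $\xi$ be standard normal. There is a constant $C$, depending only on $\eta$, such that*
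$$
|Ef(T)-Ef(\xi)|\le C\big\{\Lambda(G)+\kappa+\sqrt h\big\}
$$
*whenever $f$ and its first three derivatives are bounded by one in absolute value. In particular, $T\Rightarrow N(0,1)$ if $\Lambda(G)+\kappa+h\to0$.*

### 3.2. A Necessary and Sufficient Condition

AAIW's hypotheses involve $G$ only through $\mu$ and $\sigma^2$, so their conclusion holds for every $G$ with those moments. The next result says exactly when such a conclusion is true.

**Theorem 2.** *Suppose $h\to0$, and suppose that*
$$
\limsup\,\min(q,\sigma^2/\nu)<1,\qquad\text{or}\qquad q=1\ \text{ and }\ \frac{\max_mn_m^2}{\sum_mn_m^2}\to0. \tag{4}
$$
*Then $T\Rightarrow N(0,1)$ for every sequence of distributions $G$ with the given means and variances if and only if $\Lambda\to0$ and $\kappa\to0$.*

Condition (4) is needed only for necessity. It holds automatically unless the design approaches one that samples every cluster and assigns each cluster as a whole. Its second alternative covers that design too, provided no cluster dominates $\sum_m n_m^2$. Appendix A.3 shows by example that (4) cannot be deleted.

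### 3.3. Discussion

In AAIW's first case, $\Lambda=\kappa=0$ and $h=1/(np)$. Under (2), each of $h$, $\kappa^2$, and $\max_m(\tilde D_m^2+\tilde S_m^2)$ is $O(1/(Mq))$. Theorem 1 therefore contains both cases, and gives the rate $(Mq)^{-1/2}$ in the second.

For this estimator, Assumptions 1, 4, and 5 of Xu and Yap (2024) require $p$ and $q$ to have positive limits, $H\to0$, $\max_mn_m^2=o(nv)$, and $\sum_mn_m^2=O(nv)$. These also imply $\Lambda+\kappa+h\to0$. The last requirement excludes large clusters with weak clustering, as does the last part of (2). Theorem 1 allows them.

There is also a simple criterion that involves only the design. If $\bar N\to\infty$ and
$$
p\max_mn_m=o(\sqrt{\bar N}), \tag{5}
$$
then $\Lambda+\kappa+h\to0$. This follows from (3), $H\le\max_mn_m/n$, and $|D_m|+|S_m|\le Cn_m$. Section 5.1 shows that $o$ cannot be replaced by $O$ in (5).

Finally, (1) implies $(1-q)\kappa^2\le h$. The quadratic term thus matters only when nearly all clusters are sampled, which is also where corrections to the cluster variance are most valuable.

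## 4. A New Variance Estimator

We take $p$ and $q$ as known and $G$ as unknown. Let $\hat U_i$ be the least squares residuals, $\hat\mu_1=\bar W$, $\hat\mu_0=1-\bar W$, and
$$
\hat X_m=\sum_{i\in m}\frac{R_i(W_i-\bar W)\hat U_i}{\hat\mu_1\hat\mu_0}.
$$
The cluster variance estimator is $\sum_m\hat X_m^2/N$. AAIW show that its target exceeds $v$ by $pq\sum_mD_m^2/n$, an amount that can grow in proportion to cluster size. We instead use
$$
\hat V=\max\Big(0,\ \frac1N\sum_m\hat V_m\Big),
$$
where the form of $\hat V_m$ depends on a nonrandom threshold $L\in[1,\infty]$.

### 4.1. Large Clusters

Suppose $N_m>L$ and each arm of cluster $m$ has at least two observations. Let $\hat u_{m,w}$ and $\hat\varrho^2_{m,w}$ be the sample mean and variance (divisor $N_{m,w}-1$) of the residuals in arm $w$. Set
$$
\hat d_m=\hat u_{m,1}-\hat u_{m,0},\qquad \hat s_m=\frac{\hat u_{m,1}}{\hat\mu_1}+\frac{\hat u_{m,0}}{\hat\mu_0},\qquad \hat c_m=N_{m,1}-\bar WN_m,
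$$
and $a_m=(1-q)N_m^2+q(1-p)N_m$. Define
$$
\hat V_m=a_m\hat d_m^2+\hat c_m^2\hat s_m^2+\sum_{w=0}^1\Big(\frac{2N_mN_{m,w}}{\hat\mu_w}-N_m^2-a_m\Big)\frac{\hat\varrho_{m,w}^2}{N_{m,w}}. \tag{6}
$$

To interpret (6), note that $\hat X_m=N_m\hat d_m+\hat c_m\hat s_m$. We make three changes to its square.

* We replace $N_m^2$ by $a_m$, which is unbiased for $\operatorname{var}(N_m)$. This follows the idea behind CCV, including its adjustments for $p$ and $q$.
* We drop the cross product. Its population version has mean zero, but its noise can exceed the variance being estimated.
* We use the last sum to correct for estimation error in the two squares.

### 4.2. Small Clusters

Consider all ordered pairs of distinct sampled units that share a cluster with $N_m\le L$. Let $\hat\pi_{ww'}$ be the fraction of these pairs with treatments $(w,w')$. For $2\le N_m\le L$, define
$$
\hat V_m=\hat X_m^2-q\,\frac{N_m-1+p}{N_m-1}\sum_{i\ne j}\frac{(-1)^{W_i+W_j}\hat U_i\hat U_j}{\hat\pi_{W_iW_j}}, \tag{7}
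$$
where the sum is over such pairs in cluster $m$. For clusters covered by neither (6) nor (7), set $\hat V_m=\hat X_m^2$.

Weighting pairs in this way goes back to Horvitz and Thompson (1952). Klosin and Roth (2026) develop the approach for general designs with known probabilities. When $\sigma=0$, $p=1$, and clusters have a common fixed size, (7) yields the same limit as the untruncated sharpened estimator of Robinson (2026).

### 4.3. Large Sample Properties

For a unit-level variable $x$, let $\bar x_m$ be its population mean in cluster $m$. Let $\varrho_m^2(x)$ be its variance there, with divisor $n_m-1$ and value zero for singletons. Put $\gamma_m(x)=\bar x_m^2-\varrho_m^2(x)/n_m$ and
$$
v^*=v+pq\sum_m\frac{n_m}{n}\Big\{\varrho_m^2(d)+(1-p)^{n_m-1}\gamma_m(d)\Big\},
$$
with $0^0=1$. The term in braces is nonnegative and bounded. Hence $v\le v^*\le v+Cpq$, whatever the cluster sizes. Let $\bar h=1/\bar N+H/q$.

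**Theorem 3.** *Suppose one of the following holds.*

*(a) $\Lambda(G)+\kappa+\bar h\to0$, $G$ is supported in $[\eta,1-\eta]$, $L\to\infty$, and $L^2\bar h\to0$.*

*(b) Condition (2) holds, $\liminf(\nu-\sigma^2)>0$, and $L=\infty$.*

*Then $(\hat V-v^*)/v\to0$ in probability, and*
$$
\Pr\Big(|\hat\tau-\tau|\le1.96\sqrt{\hat V/N}\Big)=2\Phi\big(1.96\sqrt{v^*/v}\big)-1+o(1).
$$

In case (a), $L=\bar h^{-1/4}$ is always admissible. Limiting coverage is at least nominal. It equals the nominal level if $pq/v\to0$, and in particular if $v\to\infty$. It is also nominal if effects are constant within clusters and $\min_m n_m\to\infty$. The term in $\varrho_m^2(d)$ is the within-cluster version of the usual slack in Neyman's (1923) variance bound.

Variance estimation uses $\bar h\to0$, which is stronger than $h\to0$, and some strengthening is unavoidable. Take $p=q=1$ and two clusters of size $\ell$, with all potential outcomes equal to $1$ in one cluster and $-1$ in the other. If $A_m=1/2$, then $v=4$. If $A_m=1/2\pm\ell^{-1/2}$ with equal probabilities, then $v\to20$. The likelihood ratio of the second design to the first has second moment at most $(1+4/\ell)^{2\ell}\le e^8$. Any estimator that converges to 4 under the first design therefore does so under the second.

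## 5. Two Examples

Both examples have $M\to\infty$ clusters of size $\ell$, with $M$ and $\ell$ even. For $i\in m$, let
$$
y_i(1)=b_m+\varepsilon e_i,\qquad y_i(0)=-b_m+\varepsilon e_i .
$$
The signs $b_m=\pm1$ sum to zero, the signs $e_i=\pm1$ sum to zero within each cluster, and $\varepsilon\ge0$ is fixed. We take $q=1$ and $\mu=1/2$. Then $d_i=2b_m$, $s_i=4\varepsilon e_i$, $S_m=0$, and $\Lambda=0$. The calculations are in Appendix A.5.

### 5.1. Many Equal Clusters without Normality

Let $p=1$ and $\varepsilon>0$, and fix any $G$ with $0<\sigma^2<1/4$. The first three parts of (2) hold, $v=4\varepsilon^2(1-4\sigma^2)$, and $\kappa^2=4\sigma^4\ell/(Mv)$. If $\kappa\to\kappa_\infty<\infty$, then
$$
T\Rightarrow\xi_1-4\kappa_\infty\xi_2\xi_3
$$
for independent standard normal $\xi_1,\xi_2,\xi_3$. If $\ell/M\to\infty$, then $|T|\to\infty$ in probability. In that case even the infeasible interval $\hat\tau\pm1.96\sqrt{v/N}$ has coverage tending to zero.

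### 5.2. Undercoverage of the Two-Stage Cluster Bootstrap

With $q=1$, TSCB keeps every cluster and its sample size. It draws a new treated fraction for each cluster from the observed fractions, and then resamples with replacement within arms.

Let $p=1/2$, $A_m=1/2$, and $\ell=M^4$, so that sampling and assignment are both unclustered. Then $v=2+4\varepsilon^2$, but $N$ times the exact bootstrap variance is at most $4\varepsilon^2+o_p(1)$. The TSCB interval has limiting coverage at most
$$
2\Phi\Big(1.96\sqrt{2\varepsilon^2/(1+2\varepsilon^2)}\Big)-1,
$$
which is zero at $\varepsilon=0$. Holding $N_m$ fixed omits the first term of (1). The interval in Theorem 3 has exact limiting coverage here.

## 6. Guidance for Applied Work

Counting clusters does not settle whether normal critical values are appropriate. They are justified in large samples when the largest expected cluster sample is small relative to $\sqrt{\bar N}$. With larger clusters there are two separate risks. A few clusters may account for much of the cluster-level variance, which $\Lambda$ detects. Or, when nearly all clusters are observed, treatment effects may vary across clusters much more than the outcome levels $\bar s_m$ do, which $\kappa$ detects.

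When both risks are small, no cluster is a large share of the sample, and assignment probabilities stay away from zero and one, $\hat V$ can be used without first deciding whether clustering is weak or strong. TSCB calls for caution when units are subsampled and effects differ substantially across clusters.

## 7. Conclusion

Within AAIW's framework, and subject to $h\to0$ and (4), we have determined exactly when their normal approximation holds. We have also made it feasible for a wide class of partially clustered designs. We retain their assumption of bounded outcomes, and we have not analyzed CCV or the fixed effect estimator. A necessary and sufficient condition for designs outside (4) remains open, as does the finite-sample performance of $\hat V$.

# Appendix

## A.1. Notation and Limit Results

For a random variable, $\|\cdot\|$ is the $L^2$ norm. The function $f$ is as in Theorem 1, and $\xi$ is a standard normal variable independent of everything else. Constants $C$ depend only on $\eta$ and, for Theorem 3(b), on the bounds assumed there.

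The function $g$ is even and convex, and it satisfies
$$
\tfrac12\min(x^2,|x|^3)\le g(x)\le\min(x^2,|x|^3),\qquad g(cx)\le\max(c^2,|c|^3)g(x).
$$
It follows that $g(x+y)\le4g(x)+4g(y)$. If $B$ is Bernoulli$(\pi)$, then
$$
\pi(1-\pi)g(x)/8\le Eg((B-\pi)x)\le\pi(1-\pi)g(x). \tag{A.1}
$$
For the lower bound, keep only the less likely outcome, at which $|B-\pi|\ge1/2$.

We use four classical facts.

**(P1) Lindeberg replacement.** If $\vartheta_j$ are independent and centered with total variance $t^2$, then for every $x$,
$$
\Big|Ef\Big(x+\sum_j\vartheta_j\Big)-Ef(x+t\xi)\Big|\le C\sum_jEg(\vartheta_j).
$$
To see this, replace the summands one at a time by normal variables of the same variance. The second-order Taylor remainder at an increment $y$ is at most $2g(y)$. Also, Cauchy–Schwarz gives $\|\vartheta_j\|^4\le Eg(\vartheta_j)(\|\vartheta_j\|+\|\vartheta_j\|^2)$. Hence $Eg(\|\vartheta_j\|\xi)\le Cg(\|\vartheta_j\|)\le CEg(\vartheta_j)$.

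**(P2) Squares.** If $\vartheta_j$ are independent and $\sum_jEg(\vartheta_j)\to0$, then $\sum_j(\vartheta_j^2-E\vartheta_j^2)\to0$ in probability. Indeed, the part with $|\vartheta_j|\le1$ has variance at most $2\sum_j Eg(\vartheta_j)$, and the rest has mean at most the same quantity.

**(P3) Cramér's theorem** (Feller, 1971, Ch. XV). If a sum of two independent variables is normal, each is normal or constant.

**(P4) Feller's converse** (same chapter). Consider independent centered summands whose variances sum to one and have maximum tending to zero. If the sum converges to $N(0,1)$, then Lindeberg's condition holds. In particular, $\sum_jEg(\vartheta_j)\to0$.

## A.2. Expansion of the Estimator and Proof of Theorem 1

Let $U_i=u_i(W_i)$, and let $\mathcal C$ be the $\sigma$-field generated by all $(Q_m,A_m)$. Define
$$
X_m=\sum_{i\in m}\frac{R_i(W_i-\mu)U_i}{\nu}=\sum_{i\in m}R_i\{d_i+(W_i-\mu)s_i\},\qquad \tilde X=\frac{\sum_mX_m}{\sqrt{\bar Nv}}.
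$$
Since $\sum_mD_m=0$, we have $E[\tilde X\mid\mathcal C]=\sum_m\chi_m$, where
$$
\chi_m=(Q_m-q)\tilde D_m+Q_m(A_m-\mu)\tilde S_m .
$$
Put $\Omega^2=\operatorname{var}(\tilde X\mid\mathcal C)$ and $\omega^2=E\Omega^2$. Direct calculation shows that $\omega^2$ and $\sum_mE\chi_m^2$ are the two sums in (1), divided by $v$. They therefore add to one.

Next let $F=\sum_iR_i(W_i-\mu)$ and $Z=\sum_iR_iU_i$, and define
$$
F_c=p\sum_mQ_m(A_m-\mu)n_m,\qquad Z_c=p\sum_mQ_m(A_m-\mu)D_m,
$$
$$
\Pi'=\frac{FZ}{\nu\bar N^{3/2}v^{1/2}},\qquad \Pi=\frac{F_cZ_c}{\nu\bar N^{3/2}v^{1/2}}.
$$

**Lemma A.1.** *We have $E|\Pi'-\Pi|\le C\sqrt h$, $E|\Pi|\le\kappa/\nu$, and $\|F\|\,\|Z\|\le C\bar N^{3/2}v^{1/2}(\kappa+\sqrt h)$.*

*Proof.* By independence across clusters, $\|F_c\|^2=\bar N^2\sigma^2H/q$ and $\|Z_c\|^2=p^2q\sigma^2\sum_mD_m^2$. Thus $\|F_c\|\|Z_c\|=\kappa\bar N^{3/2}v^{1/2}$.

Units are independent given $\mathcal C$, and $F_c=E[F\mid\mathcal C]$. Hence $\|F-F_c\|^2\le\bar N$ and $\|Z-E[Z\mid\mathcal C]\|^2\le C\bar N$. Moreover,
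$$
E[Z\mid\mathcal C]=Z_c+p\sum_m(Q_m-q)\{(2\mu-1)D_m+\nu S_m\},
$$
so
$$
\|Z-Z_c\|^2\le C\bar N+Cp^2q(1-q)\sum_m(D_m^2+S_m^2).
$$
Bounded outcomes now give $\|Z\|^2\le C\bar N^2h$. By (1), both $p^2q(1-q)\sum_mD_m^2$ and $p^2q\sigma^2\sum_mS_m^2$ are at most $\bar Nv$. Therefore
$$
\|F_c\|^2\|Z-Z_c\|^2\le C\bar N^3v\,(\sigma^2+1-q)H/q .
$$
It follows that
$$
\|F-F_c\|\|Z\|+\|F_c\|\|Z-Z_c\|\le C\bar N^{3/2}\sqrt{vh}.
$$
All three claims follow from the Cauchy–Schwarz and triangle inequalities. ∎

When both arms are nonempty, we have the exact identity
$$
\hat\tau-\tau=\frac{\sum_iR_i(W_i-\bar W)U_i}{N\bar W(1-\bar W)}=\frac{\nu\sum_mX_m-FZ/N}{N\bar W(1-\bar W)}.
$$
Let $\epsilon=|N/\bar N-1|+|F|/\bar N$. Both $\operatorname{var}(N)$ and $\|F\|^2$ are at most $\bar N^2h$, so $E\epsilon^2\le4h$. On the event $\epsilon\le\eta/4$, whose complement has probability at most $Ch$, we have $|\bar W-\mu|\le\eta/2$. The identity then becomes
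$$
T=\phi_1\tilde X-\phi_2\Pi',\qquad |\phi_1-1|+|\phi_2-1|\le C\epsilon, \tag{A.2}
$$
where $\phi_1=\nu(\bar N/N)^{1/2}/\{\bar W(1-\bar W)\}$ and $\phi_2=\phi_1\bar N/N$.

**Lemma A.2.** *For any $\mathcal C$-measurable variable $B$,*
$$
\Big|Ef(\tilde X-B)-Ef\Big(\sum_m\chi_m+\omega\xi-B\Big)\Big|\le C\sqrt h .
$$
*If $h\to0$ and either $T$ or $\Pi$ is tight, then both are tight and*
$$
Ef(T)-Ef\Big(\sum_m\chi_m+\omega\xi-\Pi\Big)\to0. \tag{A.3}
$$

*Proof.* Given $\mathcal C$, the variable $\tilde X-\sum_m\chi_m$ is a sum of independent centered terms bounded by $C\bar N^{-1/2}$. By (P1), replacing it with $\Omega\xi$ changes the expectation by at most $C\bar N^{-1/2}E\Omega^2\le C\sqrt h$.

We can write $\bar Nv\,\Omega^2=\sum_mQ_m\psi_m(A_m)$, where $\psi_m$ is a quadratic polynomial with coefficients bounded by $Cpn_m$. Thus $\operatorname{var}\{Q_m\psi_m(A_m)\}\le Cq(\sigma^2+1-q)p^2n_m^2$, and $\operatorname{var}(\Omega^2)\le Ch$. The map $t\mapsto Ef(x+\sqrt t\,\xi)$ is Lipschitz with constant $1/2$. Replacing $\Omega$ by $\omega$ therefore costs at most $C\sqrt h$, which proves the first claim.

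If $h\to0$, then (A.2) and Lemma A.1 give
$$
T=\tilde X-(1+o_p(1))\Pi+o_p(1). \tag{A.4}
$$
Since $\|\tilde X\|=1$, tightness of $T$ and of $\Pi$ are equivalent. Taking $B=\Pi$ yields (A.3). ∎

**Proof of Theorem 1.** We may assume $h\le1$. By (A.2) and Lemma A.1,
$$
|Ef(T)-Ef(\tilde X)|\le Ch+CE(\epsilon|\tilde X|)+CE|\Pi'|\le C(\kappa+\sqrt h).
$$
Apply Lemma A.2 with $B=0$, and then apply (P1) to the $\chi_m$. By (A.1), $\sum_mEg(\chi_m)\le4\Lambda(G)$. ∎

## A.3. Proof of Theorem 2

Sufficiency follows from Theorem 1 and (3). For necessity, we must rule out cancellation between the linear and quadratic terms. We do so by varying $G$ with its first two moments held fixed.

For $t\in(0,1]$, let
$$
\zeta_m=\frac{I_m(B_m-\mu)}{\sqrt{t\nu}},
$$
where all $I_m\sim\text{Bernoulli}(t)$ and $B_m\sim\text{Bernoulli}(\mu)$ are independent. Then $E\zeta_m=0$, and $E\zeta_m^j=b^{(j)}t^{1-j/2}$ for $j\ge2$. The constants $b^{(j)}$ are free of $t$ and bounded in $k$, with $b^{(2)}=1$ and $b^{(4)}\ge1$. If $t\ge\sigma^2/\nu$, then $A_m=\mu+\sigma\zeta_m$ lies in $[0,1]$ and has the prescribed moments.

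### Necessity of $\kappa\to0$

Suppose $\kappa$ is bounded away from zero along a subsequence. We pass to further subsequences as needed. Since $(1-q)\kappa^2\le h$, we have $q\to1$.

Under the first alternative in (4), every $t$ in a fixed interval $\mathcal T=[t_0,1]$, with $0<t_0<1$, is eventually admissible. Under the second, take $\mathcal T=\{1\}$.

Let $x$ and $z$ be the Euclidean unit vectors in the directions of $(n_m)$ and $(D_m)$. Put $r_m=\sigma\tilde S_m$, $\lambda=\kappa/(\nu q)$, and $\rho=\sum_mx_m^2z_m^2$. Then $|r|^2\le1/q$ and
$$
\Pi=\lambda\Big(\sum_mQ_mx_m\zeta_m\Big)\Big(\sum_mQ_mz_m\zeta_m\Big).
$$
Setting all $Q_m$ equal to one changes each of these two sums, and also $\sum_mQ_mr_m\zeta_m$, by $O_p(\sqrt{1-q})$. Define
$$
P_t=\langle r,\zeta\rangle-\lambda\langle x,\zeta\rangle\langle z,\zeta\rangle .
$$
For fixed $t$, Hoeffding's inequality shows that the three linear forms have moments of each order bounded in $k$. Expanding the squares gives
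$$
E\langle x,\zeta\rangle^2\langle z,\zeta\rangle^2=1+2\langle x,z\rangle^2+(b^{(4)}/t-3)\rho, \tag{A.5}
$$
$$
EP_t^2=|r|^2-\frac{2\lambda b^{(3)}}{\sqrt t}\sum_mr_mx_mz_m+\lambda^2\big\{1+2\langle x,z\rangle^2+(b^{(4)}/t-3)\rho\big\}. \tag{A.6}
$$

*Step 1: $\lambda$ is bounded.* By Lemma A.2, $\Pi$ is tight for each $t\in\mathcal T$. If $\lambda\to\infty$, then $\langle x,\zeta\rangle\langle z,\zeta\rangle\to0$ in probability, so (A.5) tends to zero for each such $t$. Under the first alternative, comparing two values of $t$ gives $\rho\to0$. Under the second, $\rho\le\max_mx_m^2\to0$. In both cases (A.5) is at least $1-o(1)$, a contradiction. We may therefore assume $\lambda\to\lambda_\infty\in(0,\infty)$.

*Step 2: $P_t$ has a normal limit that is the same for all $t\in\mathcal T$.* Put $J=\sum_m(Q_m-q)\tilde D_m+\omega\xi$. By (A.3), $J+P_t\Rightarrow N(0,1)$. The variable $J$ is tight and independent of $P_t$, and its law does not depend on $t$. Take a subsequence along which it converges, with limiting characteristic function $\varphi$.

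The characteristic function $\varphi_t$ of any limit point of $P_t$ satisfies $\varphi(u)\varphi_t(u)=e^{-u^2/2}$. This determines $\varphi_t$. Hence $P_t\Rightarrow P_\infty$ for every $t\in\mathcal T$, with convergence of all moments. By (P3), $P_\infty$ is normal or constant.

*Step 3: the second alternative.* Here $J=\omega\xi$ and $\omega^2=1-|r|^2$, so Step 2 gives $EP_1^2-|r|^2\to0$. But $\rho\to0$ and $|\sum_mr_mx_mz_m|\le\max_mx_m\to0$. Thus (A.6) gives $\liminf(EP_1^2-|r|^2)\ge\lambda_\infty^2$, a contradiction.

*Step 4: the first alternative.* Both $EP_t^2$ and $EP_t^4$ are polynomials in $t^{-1/2}$ of degree at most eight. They converge to constants on an interval, so their coefficients converge to those of constant polynomials. The coefficient of $1/t$ in (A.6) then shows that $\rho\to0$. It also follows that
$$
EP_t^4\to EP_\infty^4\qquad\text{for every fixed }t\in(0,1],
$$
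including values of $t$ that correspond to no assignment distribution.

We use small $t$ to bound the influence of each cluster, in the sense of Mossel, O'Donnell, and Oleszkiewicz (2010). Write $P_t=\alpha_m+\beta_m\zeta_m-\lambda x_mz_m\zeta_m^2$, where $\alpha_m$ and $\beta_m$ depend only on the other clusters and
$$
\beta_m=r_m-\lambda\sum_{l\ne m}(x_mz_l+z_mx_l)\zeta_l .
$$
Since $\max_m|x_mz_m|\le\sqrt\rho\to0$, the term in $\zeta_m^2$ is uniformly $o(1)$ for fixed $t$. For the same reason, $E\beta_m^2=r_m^2+\lambda^2(x_m^2+z_m^2)+o(1)$ uniformly in $m$.

Given $I_m=1$, the variable $\zeta_m$ has mean zero and variance $1/t$. Hence, uniformly in $m$,
$$
EP_t^4\ge t\big(E[P_t^2\mid I_m=1]\big)^2\ge(E\beta_m^2)^2/t-o(1).
$$
The quantity $E\beta_m^2$ does not depend on $t$. Letting $k\to\infty$ and then $t\to0$ gives $\max_m(|r_m|+|x_m|+|z_m|)\to0$.

Now set $t=1$. By the multivariate Lindeberg theorem, the three linear forms converge along a subsequence to a centered Gaussian vector $(\Gamma_1,\Gamma_2,\Gamma_3)$ in which $\Gamma_2$ and $\Gamma_3$ have unit variance. By Step 2, $\Gamma_1-\lambda_\infty\Gamma_2\Gamma_3$ is normal or constant. Cauchy–Schwarz then implies that $\Gamma_2\Gamma_3$ has finite exponential moments of all orders. But
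$$
4\Gamma_2\Gamma_3=(\Gamma_2+\Gamma_3)^2-(\Gamma_2-\Gamma_3)^2
$$
is a difference of squares of independent normal variables, not both degenerate. Some exponential moment is therefore infinite. This contradiction proves $\kappa\to0$.

### Necessity of $\Lambda\to0$

Take $t=\sigma^2/\nu$, so that $A_m-\mu=I_m(B_m-\mu)$. If $\sigma=0$, take $A_m=\mu$. Each $\chi_m$ then takes at most four values. Since $\kappa\to0$, Lemmas A.1 and A.2 give $\sum_m\chi_m+\omega\xi\Rightarrow N(0,1)$.

We first show $\max_mE\chi_m^2\to0$, by an argument in the spirit of Zolotarev (1967). Otherwise, along a subsequence, some summand has variance tending to $c>0$. Along a further subsequence, that summand and the sum of the remaining terms converge to independent limits whose sum is $N(0,1)$. By Fatou's lemma their variances are at most $c$ and $1-c$, so both bounds are equalities. By (P3), the first limit is a nondegenerate normal variable. This is impossible for a limit of laws with at most four support points.

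Split $\omega\xi$ into $k$ i.i.d. pieces and apply (P4) to obtain $\sum_mEg(\chi_m)\to0$. Jensen's inequality conditional on $Q_m$ gives $\sum_mEg((Q_m-q)\tilde D_m)\to0$. The inequality $g(x-y)\le4g(x)+4g(y)$ then gives $q\sum_mEg((A_m-\mu)\tilde S_m)\to0$. By (A.1) and $t\nu=\sigma^2$, these two sums together are at least $\Lambda/8$. ∎

### Condition (4) cannot be deleted

Let $p=q=1$, $\mu=1/2$, and $\sigma^2=1/4$. This forces $A_m=(1+\zeta_m)/2$ with $\zeta_m=\pm1$. Take two clusters of size $\ell\sim n^{3/4}$, in which $y_i(1)=-y_i(0)$ equals $1$ and $-1$ respectively. Let all other clusters be singletons with $y_i(1)=y_i(0)=\pm1$ in equal numbers.

Then $v\to4$, $h+\Lambda\to0$, and $\kappa\to1/2$. However, $(\zeta_1+\zeta_2)(\zeta_1-\zeta_2)=0$, so $\Pi=O_p(\ell/n)$. By (A.3) and (P1), $T\Rightarrow N(0,1)$.

## A.4. Proof of Theorem 3

In both cases $\Lambda(G)+\kappa+\bar h\to0$. Since $h\le2\bar h$, Theorem 1 gives $T\Rightarrow N(0,1)$. Also $N/\bar N\to1$ in probability, and $1\le v^*/v\le C$. It therefore suffices to show that $\sum_m\hat V_m-\bar Nv^*$ is *negligible*, meaning $o_p(\bar Nv)$.

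**Preliminary bounds.** Call a cluster *small* if $N_m\le L$. Call any other cluster *regular* if $\min_wN_{m,w}\ge\eta N_m/2$, and *irregular* otherwise. For large $k$, formula (6) applies to every regular cluster. We have $E\sum_mN_m^2\le\bar N^2\bar h$ and
$$
\sqrt{\bar h}\,E\sum_{\text{small}}N_m^2=o(\bar Nv),\qquad E\sum_{\text{small}}N_m^4=o(\bar N^2v^2),\qquad E\sum_{\text{irregular}}N_m^2=o(\bar N). \tag{A.7}
$$
In case (a), the three left sides are at most $L\bar N\sqrt{\bar h}$, $L^2\bar N^2\bar h$, and $2\bar N\sup_{x>L}xe^{-\eta^2x/2}$. The last bound uses Hoeffding's inequality. In case (b), all clusters are small and $EN_m^j\le Cq(pn_m)^j$ for $j=2,4$. The first two left sides are then $O(\bar Nv\sqrt{\bar h})$ and $O(\bar N^2v^2/(Mq))$.

Let $\theta=\bar W-\mu=F/N$, and let $\epsilon_w$ be the sample mean of $U_i$ in arm $w$. Then $\hat U_i=U_i-\epsilon_{W_i}$ and $\epsilon_1-\epsilon_0=\hat\tau-\tau$. Also $|\epsilon_w|\le|Z|/N+|\hat\tau-\tau|$. Consequently,
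$$
\theta^2=O_p\Big(\frac1{\bar N}+\frac{\sigma^2H}{q}\Big),\qquad \epsilon_w^2=O_p\Big(\frac{\|Z\|^2}{\bar N^2}+\frac v{\bar N}\Big). \tag{A.8}
$$
Both are $O_p(\bar h)$, because $v\le C\bar N\bar h$. In bounding estimated quantities, we may thus assume $|\theta|\le\eta/2$.

Let $V_m,d_m^\circ,s_m^\circ,c_m$ be the versions of $\hat V_m,\hat d_m,\hat s_m,\hat c_m$ that use $U_i$, $\mu_1=\mu$, $\mu_0=1-\mu$, and
$$
\pi_{ww'}=E\big[A_m^{w+w'}(1-A_m)^{2-w-w'}\big]
$$
in place of their estimates. In both cases the $\pi_{ww'}$ are bounded away from zero.

**Step 1: the mean.** Given the counts $N_{m,w}$, the two arms of a cluster are uniformly random disjoint subsets, independently across clusters. Let $\bar U_{m,w}$ be the arm means of $U_i$. For $n_m\ge2$, $\gamma_m(x)$ is the average of $x_ix_j$ over distinct pairs. Expanding the square gives Neyman's identity,
$$
E\Big[\Big(\sum_wt_w\bar U_{m,w}\Big)^2\,\Big|\,\text{counts}\Big]=\gamma_m\Big(\sum_wt_wu(w)\Big)+\sum_w\frac{t_w^2\varrho_m^2(u(w))}{N_{m,w}}, \tag{A.9}
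$$
where the sums run over nonempty arms. For clusters that are not small, define
$$
\tilde V_m=a_m\gamma_m(d)+c_m^2\gamma_m(s)+\sum_w\frac{N_{m,w}\varrho_m^2(u(w))}{\mu_w^2}.
$$
By (A.9) and $c_m^2/\mu_w^2=(N_{m,w}/\mu_w-N_m)^2$, regular clusters satisfy $E[V_m\mid\text{counts}]=\tilde V_m$.

Now apply (A.9) to $X_m$, which has $t_1=N_{m,1}/\mu_1$ and $t_0=-N_{m,0}/\mu_0$. Here $\sum_wt_wu(w)=N_md+c_ms$. Since $E[c_m\mid N_m]=0$, we obtain
$$
E[\tilde V_m\mid N_m]=E[X_m^2\mid N_m]-qN_m(N_m-1+p)1\{N_m\ge2\}\gamma_m(d). \tag{A.10}
$$
For small clusters put $\tilde V_m=V_m$. Given the sample, the population version of the pair sum in (7) has mean $\sum_{i\ne j}d_id_j$, summed over sampled pairs. So (A.10) holds for these clusters too.

We have $\sum_mEX_m^2=\bar Nv+p^2q^2\sum_mD_m^2$ and
$$
E\big[N_m(N_m-1+p)1\{N_m\ge2\}\big]=qp^2\{n_m^2-n_m(1-p)^{n_m-1}\}.
$$
Together with $D_m^2-n_m^2\gamma_m(d)=n_m\varrho_m^2(d)$, these give $\sum_mE\tilde V_m=\bar Nv^*$.

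**Step 2: concentration.** The $\tilde V_m$ are independent. Since $N_m\le n_m$, we can write
$$
\tilde V_m=(1-q)N_m^2\bar d_m^2+c_m^2\bar s_m^2+\Delta_m,\qquad |\Delta_m|\le C\big(N_m+N_m^21\{N_m\le L\}\big).
$$
By Chebyshev's inequality and the preliminary bounds, $\sum_m(\Delta_m-E\Delta_m)$ is negligible.

Let $\delta_m$ denote either $N_m-Q_mpn_m$ or $c_m-Q_mpn_m(A_m-\mu)$. Given $\mathcal C$, it is a sum of independent centered terms bounded by one. Hence $E\delta_m^2\le qpn_m$ and $E\delta_m^4\le q(pn_m+3p^2n_m^2)$. Cauchy–Schwarz gives $\sum_mE|\delta_m|^3\le2\bar N^{3/2}\sqrt{\bar h}$. Therefore
$$
\sum_mE\Big[g\Big(\frac{\sqrt{1-q}\,N_m\bar d_m}{\sqrt{\bar Nv}}\Big)+g\Big(\frac{c_m\bar s_m}{\sqrt{\bar Nv}}\Big)\Big]\le4\Lambda(G)+C\sqrt{\bar h}\to0 .
$$
By (P2), $\sum_m\tilde V_m-\bar Nv^*$ is negligible.

It remains to compare $\hat V_m$ with $\tilde V_m$. Both are at most $CN_m^2$ in absolute value on irregular clusters, so (A.7) disposes of those clusters.

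**Step 3: small clusters.** Let $J_{ww'}$ be the number of pairs of type $(w,w')$ in small clusters, and let $J_+$ be the total number of such pairs. The difference $J_{ww'}-\pi_{ww'}J_+$ is a sum of independent centered terms. Its variance is at most $E\sum_{\text{small}}N_m^4$, so it is negligible.

The factor in front of the sum in (7) is at most two. Replacing $\hat\pi$ by $\pi$ therefore changes the total by at most $C\sum_{w,w'}|J_{ww'}-\pi_{ww'}J_+|$. Next, replacing $(\hat U_i,\bar W)$ by $(U_i,\mu)$ changes it by at most
$$
C(|\theta|+|\epsilon_0|+|\epsilon_1|)\sum_{\text{small}}N_m^2,
$$
which is negligible by (A.7) and (A.8).

**Step 4: sampling noise in regular clusters.** From here on, sums run over regular clusters. For these, $V_m=a_m(d_m^\circ)^2+c_m^2(s_m^\circ)^2+O(N_m)$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Given the counts, $d_m^\circ-\bar d_m$ and $s_m^\circ-\bar s_m$ therefore have second moments at most $C/N_m$ and fourth moments at most $C/N_m^2$. They also have mean zero.

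Put $K_m=a_m\bar d_m^2+c_m^2\bar s_m^2$. Since $a_m$ and $c_m^2$ are at most $N_m^2$,
$$
\operatorname{var}(V_m\mid\text{counts})\le C(N_mK_m+N_m^2).
$$
Now $EK_m=\operatorname{var}(E[X_m\mid\text{counts}])$, so $\sum K_m=O_p(\bar Nv)$. Also $\sum N_m^2=o_p(\bar N^2)$, and hence $\max N_m=o_p(\bar N)$. By the conditional Chebyshev inequality, $\sum(V_m-\tilde V_m)$ is negligible. The same moment bounds give
$$
\sum\{a_m(d_m^\circ)^2+c_m^2(s_m^\circ)^2\}=O_p(\bar Nv). \tag{A.11}
$$

**Step 5: estimated parameters in regular clusters.** Within-arm sample variances are the same for $\hat U_i$ and $U_i$. Using estimates thus changes the total of the last terms in (6) by at most $CN|\theta|$, which is negligible. By (A.11) and Cauchy–Schwarz, it suffices to show that
$$
\sum a_m(\hat d_m-d_m^\circ)^2\qquad\text{and}\qquad\sum(\hat c_m\hat s_m-c_ms_m^\circ)^2
$$
are negligible.

The first equals $(\hat\tau-\tau)^2\sum a_m$. Since $E\sum a_m\le\operatorname{var}(N)\le\bar N^2h$, it is $O_p(\bar Nvh)$.

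For the second, use $\hat c_m=c_m-\theta N_m$ and
$$
\hat s_m=\frac{\nu s_m^\circ-\theta d_m^\circ}{\hat\mu_1\hat\mu_0}-\frac{\epsilon_1}{\hat\mu_1}-\frac{\epsilon_0}{\hat\mu_0}.
$$
These imply
$$
|\hat c_m\hat s_m-c_ms_m^\circ|\le C|\theta|N_m|s_m^\circ|+C|\hat c_m|\big(|\theta d_m^\circ|+|\epsilon_0|+|\epsilon_1|\big).
$$
Let $\mathsf S$ and $\mathsf D$ be $p^2q$ times the population totals of $S_m^2$ and $D_m^2$. We have $EN_m^2\le qpn_m+qp^2n_m^2$ and $Ec_m^2\le qpn_m+qp^2\sigma^2n_m^2$. With the moment bounds of Step 4, these give
$$
\sum N_m^2(s_m^\circ)^2=O_p(\bar N+\mathsf S),\quad \sum c_m^2(d_m^\circ)^2=O_p(\bar N+\sigma^2\mathsf D),\quad \sum N_m^2(d_m^\circ)^2=O_p(\bar N+\mathsf D).
$$
In addition, $\sum\hat c_m^2\le2\sum c_m^2+2F^2=O_p(\|F\|^2)$. The second sum is therefore at most
$$
O_p(1)\Big\{\theta^2(\bar N+\mathsf S+\sigma^2\mathsf D)+\theta^4\mathsf D+\|F\|^2(\epsilon_0^2+\epsilon_1^2)\Big\}.
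$$
Now apply (A.8), Lemma A.1, and the relations
$$
\mathsf S+\mathsf D\le C\bar N^2\bar h,\qquad \sigma^2\mathsf S\le\bar Nv,\qquad \sigma^4\mathsf DH/q=\kappa^2\bar Nv .
$$
The bound becomes $O_p\{\bar Nv(\bar h+\kappa^2)\}$, which is negligible. ∎

## A.5. Calculations for Section 5

**Section 5.1.** Here $h\to0$, $\chi_m=0$, and $\omega=1$. With $\zeta_m=(A_m-\mu)/\sigma$,
$$
\Pi=4\kappa\Big(M^{-1/2}\sum_m\zeta_m\Big)\Big(M^{-1/2}\sum_mb_m\zeta_m\Big).
$$
Because $\sum_mb_m=0$, the two normalized sums converge to independent standard normal variables. The limit for convergent $\kappa$ follows from (A.3), and the divergence for $\kappa\to\infty$ follows from (A.4).

**Section 5.2.** Let $\bar e_{m,w}$ be the sample mean of $e_i$ in arm $w$ of cluster $m$. Let $\delta$ be the largest of all $|N_{m,1}/N_m-1/2|$ and $|\bar e_{m,w}|$. Chebyshev's inequality and a union bound give $\delta^2=O_p(M/\ell)=O_p(M^{-3})$.

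Write the first-stage bootstrap fractions as $1/2+x_m$, so that $|x_m|\le\delta$. Let $[\,\cdot\,]$ denote an average over clusters with weights $N_m/N$. Given the first stage, the mean of the bootstrap estimator is
$$
\frac{[b]/2+[xb]}{1/2+[x]}+\frac{[b]/2-[xb]}{1/2-[x]}+\varepsilon[\bar e_{1}-\bar e_{0}]+O(\delta^2+M/N),
$$
where $M/N$ accounts for rounding the counts. The two fractions sum to
$$
\frac{[b]/2-2[x][xb]}{1/4-[x]^2}=2[b]+O(\delta^2).
$$
Thus the conditional mean varies across first-stage draws by $O_p(M^{-3})=o_p(N^{-1/2})$.

Within an arm of a cluster, outcomes have variance at most $\varepsilon^2$. Each bootstrap arm has $(1/2+o_p(1))N$ units, uniformly over first-stage draws. The second-stage variance is therefore at most $(4+o_p(1))\varepsilon^2/N$. Adding the two stages gives the stated bound on the bootstrap variance. Theorem 1 gives $T\Rightarrow N(0,1)$, and the coverage bound follows. ∎
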